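# What identifiable phylogenetic birth-death models estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-varying speciation and extinction rates cannot be identified from an extant timetree: every history belongs to an infinite congruence class of histories with the same likelihood. Legried and Terhorst (2022a,b) showed that piecewise constant, spline and piecewise polynomial models are nevertheless identifiable. Because these models approximate any smooth history, one might hope that fitting them recovers an approximation of the truth.

We determine what the fits converge to as the data and the number of pieces grow. Our main result is that, for every smooth true history, a speciation rate fitted by splines of degree $d\ge1$ on an equispaced grid collapses to a *single polynomial* of degree at most $d$. An explicit variational principle selects the polynomial. Piecewise constant fits on a grid solve an obstacle problem: in the limit they report either constant speciation, or a slowdown together with an interval of zero extinction. With estimated breakpoints, constant and linear pieces recover the jumps of the speciation rate but replace its gradual trend by an explicit, generally false one. The results apply to maximum likelihood and, on a grid, to a broad class of Bayesian posteriors.

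## 1 Introduction

Birth-death (BD) models are routinely fitted to phylogenies of living species in order to learn how speciation and extinction have varied through time. The rates are often represented by step functions, also called *skylines*, or by splines (Stadler, 2011; Magee et al., 2020; Louca and Pennell, 2020). However, the tree determines only one function of time, and the model contains two. Extending an observation of Kubo and Iwasa (1995), Louca and Pennell (2020) showed that each smooth history is *congruent* to infinitely many others, which no amount of data can separate.

Legried and Terhorst (2022a) responded by proving that piecewise constant models are identifiable and approximate smooth ones arbitrarily well. They then proved identifiability for all piecewise polynomial models, including splines (Legried and Terhorst, 2022b). They left it to practitioners to judge whether such a class describes their system faithfully. Since real rates will not be exactly piecewise polynomial, that judgment rests on a mathematical question: what does an identifiable model estimate when it only approximates the truth?

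No estimator can be consistent at two congruent histories, so the question is which member of the congruence class is selected, if any. Misspecified likelihood methods minimize Kullback–Leibler divergence (White, 1982), but here the limiting divergence vanishes on the whole class. The closest earlier work is that of Louca and Pennell (2021). They argued, with simulations and data, that fits drift toward some congruent history, and that this explains the frequency of zero extinction estimates. Morlon et al. (2022) proposed regularization and prior hypotheses as remedies. Kopperud et al. (2023) found numerically that rapid rate changes tend to be shared across a congruence class. Other work restores identifiability by adding information, such as fossils (Truman et al., 2025) or hidden birth events (Dieselhorst and Stadler, 2026). To our knowledge, the selected history has not been determined for any of these model classes.

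In this paper we determine it for equispaced splines of every degree, for skylines, and for constant or linear pieces with estimated breakpoints. The mechanism is an asymmetry in the likelihood, which involves the speciation rate directly but the extinction rate only through an integral. Discretizing extinction therefore costs one power of the mesh size less than discretizing speciation, and the fit moves as much variation as it can into extinction.

The main new tool is a rigidity inequality for spline models (Proposition 1). We combine it with three existing ideas: deviation bounds for sieves (Birgé and Massart, 1998), the Bernoulli-polynomial form of spline approximation error (Barrow and Smith, 1978; Agarwal and Studden, 1980), and the matching of upper and lower bounds used in $\Gamma$-convergence (Braides, 2002).

## 2 Background

Time $t\in[0,T]$ denotes age, so that $t=0$ is the present. A *history* $\theta=(\lambda,\mu)$ consists of a speciation rate $\lambda>0$ and an extinction rate $\mu\ge0$. Living species are sampled independently with known probability $\rho\in(0,1]$. Put $r=\lambda-\mu$, $R(t)=\int_0^t r$, and

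$$
g_\theta=\log(\rho\lambda)+R,\qquad F_\theta(t)=1+\int_0^t e^{g_\theta},\qquad \lambda_{p,\theta}=\frac{e^{g_\theta}}{F_\theta}. \tag{1}
$$

The function $\lambda_{p,\theta}$ is the *pulled speciation rate*. The true history is $\theta_0=(\lambda_0,\mu_0)$, and we write $g_0,F_0,\lambda_p$ for its functions (1). Except in Theorem 3, $\theta_0$ is smooth ($C^\infty$) on $[0,T]$.

We observe the part of an extant timetree younger than $T$, given that it has $M$ lineages at age $T$. Equivalently, we observe $M$ independent clades of stem age $T$, each conditioned on survival. Each is a pure-birth tree with rate $\lambda_p$. Its number of tips is geometric with mean $F_0(T)$. Given that number, its branching ages are i.i.d. with density proportional to

$$
w(t)=\lambda_p(t)F_0(T)/F_0(t)
$$

(Nee et al., 1994; Lambert and Stadler, 2013). The weight $w$ is the expected number of branching events per unit time in one clade, and it is bounded above and away from zero. If $\tau_i$ are all the branching ages and $Y(t)$ is the number of lineages at age $t$, the log-likelihood is, up to a constant,

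$$
\ell(\theta)=\sum_i\log\lambda_{p,\theta}(\tau_i)-\int_0^T\lambda_{p,\theta}\,Y .
$$

A history is congruent to $\theta_0$ exactly when $g_\theta=g_0$. Define the *pulled diversification rate* $r_p$ and an operator $\mu[\cdot]$ by

$$
r_p=g_0'=\lambda_0-\mu_0+\frac{\lambda_0'}{\lambda_0},\qquad \mu[\lambda]=\lambda+\frac{\lambda'}{\lambda}-r_p .
$$

The congruent histories whose speciation rate lies in the Sobolev space $H^1[0,T]$ are then the pairs $(\lambda,\mu[\lambda])$ with $\lambda$ in

$$
\mathcal A=\{\lambda\in H^1:\ \lambda>0,\ \lambda(0)=\lambda_0(0),\ \mu[\lambda]\ge0\text{ a.e.}\}.
$$

Next we describe the fitted models. Let $\Pi_d$ denote the polynomials of degree at most $d$. Let $\Theta$ be the set of histories with $B^{-1}\le\lambda\le B$ and $0\le\mu\le B$. Throughout, $B$ is any fixed constant that is sufficiently large in terms of $\theta_0,\rho,T$ and $d$. None of the limits below depends on it.

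**Definition 1.** The class $\mathcal P_{d,K}\subset\Theta$ consists of the histories whose rates belong to $\Pi_d$ on each piece of some partition of $[0,T]$ into at most $K$ intervals. The class $\mathcal S_{d,K}\subset\mathcal P_{d,K}$ consists of those whose rates are splines of degree $d$, of class $C^{d-1}$, with knots $t_j=jh$, where $h=T/K$. For $d=0$ these are step functions.

All of these classes are identifiable by Theorem 1 of Legried and Terhorst (2022b).

**Definition 2.** Let $\mathcal C$ be $\mathcal S_{d,K}$ or $\mathcal P_{d,K}$, with $K=K(M)$. An estimator $\hat\theta=(\hat\lambda,\hat\mu)\in\mathcal C$ is a *fit* if, for some constant $A$, with probability tending to one,

$$
\ell(\hat\theta)\ge\sup_{\mathcal C}\ell-AK\log M .
$$

This includes maximum likelihood, with or without a penalty of size $O(K\log M)$. On $\mathcal S_{d,K}$ it also includes a draw from the posterior under any prior whose density relative to the uniform distribution is at least $M^{-O(K)}$ (Section 5.1).

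## 3 Results

In all statements $M\to\infty$ and $K\to\infty$. We say that $\hat\theta$ *approaches* a set if its distance to that set tends to zero in probability.

**Theorem 1 (Collapse of spline fits).** Let $d\ge1$ and let $\hat\theta$ be a fit in $\mathcal S_{d,K}$.

(a) Suppose $K^{2d+3}\log M/M\to0$. With probability tending to one, there is a polynomial $p\in\Pi_d$ with $p(0)=\lambda_0(0)$ such that

$$
\|\hat\lambda-p\|_\infty+\|\hat\mu-\mu[p]\|_\infty\le C\left(\frac1K+\sqrt{\frac{K^{2d+3}\log M}{M}}\right),
$$

where $C$ does not depend on $K$ or $M$.

(b) The functional

$$
J_d(p)=\int_0^T w\left[\frac{d^{\,d+1}}{dt^{\,d+1}}\Big(r_p-\frac{p'}{p}\Big)\right]^2dt
$$

attains its minimum on $\mathcal A\cap\Pi_d$. If $K^{2d+5}\log M/M\to0$, then $\hat\theta$ approaches, in the uniform norm, the set of histories $(p,\mu[p])$ for which $p$ is a minimizer.

Theorem 1 is our main result. A cubic spline fit, for example, eventually reports one cubic for the entire speciation history, however many rises and falls the true rate has. The knots are used only for extinction. Since $r_p-p'/p$ is the net diversification rate of $(p,\mu[p])$, part (b) says that the fit selects the polynomial that makes net diversification smoothest.

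The growth condition in (a) covers data-driven grids. Choosing $K$ by a sufficiently large penalty of BIC type gives $K=O((M/\log M)^{1/(2d+5)})$, and (a) holds for that choice (Section 5.3).

Skylines behave differently, because the congruent history with constant speciation may require negative extinction.

**Theorem 2 (Limit of skyline fits).** Let $\hat\theta$ be a fit in $\mathcal S_{0,K}$, and suppose $K^3\log M/M\to0$. The functional

$$
J_0(\lambda)=\int_0^T w\,(\lambda'/\lambda)^2\,dt
$$

attains its minimum on $\mathcal A$. In the norm $\|\lambda\|_\infty+\|\mu\|_2$, the fit approaches the set of histories $(\lambda^*,\mu[\lambda^*])$ for which $\lambda^*$ is a minimizer. Moreover:

(i) If $r_p\le\lambda_0(0)$ on $[0,T]$, the unique minimizer is the constant $\lambda_0(0)$, with extinction rate $\lambda_0(0)-r_p$.

(ii) Otherwise, each minimizer is $C^1$, strictly increasing on an interval $[0,t^*]$ with $t^*>0$, and constant on $[t^*,T]$. Its extinction rate is identically zero on a nonempty open interval.

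Because $t$ is age, the limit in (ii) is a slowdown of speciation toward the present.

**Corollary 1.** (a) In the setting of Theorem 2, suppose $\mu_0>0$. Then the skyline fit is consistent if and only if $\lambda_0$ is constant.

(b) In the setting of Theorem 1(a), suppose the uniform distance $\gamma$ from $\lambda_0$ to $\Pi_d$ is positive. Then there is $c>0$ such that, with probability tending to one, every $\theta\in\mathcal S_{d,K}$ with $\|\lambda-\lambda_0\|_\infty\le\gamma/2$ satisfies

$$
\ell(\theta)\le\ell(\hat\theta)-cMK^{-2d-2}.
$$

Thus the splines that do approximate the truth are rejected, by a log-likelihood margin that tends to infinity.

Finally, we let the breakpoints be estimated and allow the truth to jump. Suppose that $\theta_0$ is right-continuous and smooth, up to the endpoints, on each interval between finitely many ages $s_i\in(0,T)$, with $\inf\lambda_0>0$. Define $r_p$ away from the $s_i$ as before. Set $\sigma_0=0$ and $\sigma_1=(r_p''/2)^{1/3}$, using the real cube root. For $d\in\{0,1\}$ put

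$$
\lambda^\dagger(t)=\lambda_0(0)\,\exp\Big(\int_0^t\sigma_d\Big)\prod_{s_i\le t}\frac{\lambda_0(s_i)}{\lambda_0(s_i-)},\qquad \mu^\dagger=\lambda^\dagger+\sigma_d-r_p .
$$

**Theorem 3 (Estimated breakpoints).** Let $d\in\{0,1\}$, assume $\inf\mu^\dagger>0$, and let $\hat\theta$ be a fit in $\mathcal P_{d,K}$. If $K^{4d+3}\log M/M\to0$, then $\hat\lambda\to\lambda^\dagger$ and $\hat\mu\to\mu^\dagger$ in $L^2$, in probability.

## 4 Discussion

The model classes in these theorems are all identifiable, and all approximate a smooth truth arbitrarily well. Nevertheless, they can draw different conclusions from the same data. Take $T=1$, $\lambda_0(t)=2e^{-t}$ and $\mu_0=1/2$, so that speciation accelerates toward the present. Then $r_p=2e^{-t}-3/2$ and $\sigma_1=e^{-t/3}$, and Theorems 2 and 3 give the following limits.

| | Speciation rate | $\lambda(1)$ | $\mu(1)$ | Trend toward the present |
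|---|---|---|---|---|
| Truth | $2e^{-t}$ | 0.74 | 0.50 | acceleration |
| Skyline, fixed or estimated breakpoints | $2$ | 2.00 | 2.76 | none |
| Linear pieces, estimated breakpoints | $2\exp(3-3e^{-t/3})$ | 4.68 | 6.16 | slowdown |

Linear splines also reverse the trend. For $p=2(1+at)$ we have $J_1(p)=4\int w\,[e^{-t}-a^3/(1+at)^3]^2$. A small positive $a$ is admissible and does better than every $a\le0$, so every minimizer is a slowdown.

Theorem 2 gives a precise form to the explanation of zero extinction estimates proposed by Louca and Pennell (2021). An interval of zero extinction appears in the limit whenever $r_p$ somewhere exceeds the present speciation rate, even if true extinction is positive throughout. The theorem also bears on the many reports of diversification slowdowns (Moen and Morlon, 2014). It does not show that those reports are wrong. It does show that, in this regime, a skyline cannot report a smooth acceleration of speciation.

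Theorem 3 contains a positive message. Abrupt shifts in speciation are recovered at the correct ages and with the correct ratios, even though the trend between them is not. This supports the numerical findings of Kopperud et al. (2023). Legried and Terhorst (2022b) showed that jumps are unnecessary for identifiability. Under misspecification, however, the jumps and the present-day value are all that the skyline limit $\lambda^\dagger$ retains of $\lambda_0$.

Our results have limitations. They treat the timetree and $\rho$ as known. The constants are not explicit, and in small trees noise or the prior may outweigh the selection described here. We do not claim that the growth conditions on $K$ are optimal, or that the minimizers in Theorems 1(b) and 2(ii) are always unique. For estimated breakpoints, the cases $d\ge2$ and $\inf\mu^\dagger\le0$ remain open.

## 5 Proofs

Constants $c,C>0$ may depend on $\theta_0,\rho,T,d,B$ and $A$, but not on $K$, $M$ or the candidate history $\theta$. For $\theta\in\Theta$ write

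$$
\Delta=g_\theta-g_0,\qquad v=\log\frac{\lambda_{p,\theta}}{\lambda_p},\qquad V=\Delta-v=\log\frac{F_\theta}{F_0}.
$$

The expected number of lineages at age $t$ in one clade is $F_0(T)/F_0(t)$. Hence the Kullback–Leibler divergence per clade is

$$
D(\theta)=\int_0^T w\,(e^v-1-v).
$$

Lemmas 1–3 also hold for the piecewise smooth truths of Theorem 3.

### 5.1 Reduction to an approximation problem

**Lemma 1.** On $\Theta$, the functions $\Delta$ and $v$ are uniformly bounded, and $\sqrt{D(\theta)}$, $\|v\|_2$ and $\|\Delta\|_2$ agree up to constant factors. Moreover,

$$
|V'|\le C|v|,\qquad |V(t)|\le\Big|\int_0^te^{g_0}\Delta\Big|+C\|\Delta\|_2^2,\qquad D(\theta)=\frac{1+O(\|\Delta\|_\infty)}2\int wv^2. \tag{2}
$$

*Proof.* On $\Theta$ we have $|g_\theta|\le C$ and $1\le F_\theta\le C$, which gives boundedness. The first bound in (2) follows from $V'=\lambda_p(e^v-1)$. The second follows from $|V|\le|F_\theta-F_0|=|\int_0^te^{g_0}(e^\Delta-1)|$. Since $V(0)=0$, these bounds give $\|V\|_\infty\le C\min(\|v\|_2,\|\Delta\|_2)$. So the two norms are comparable, and $\|v\|_\infty\le C\|\Delta\|_\infty$. The claims about $D$ follow by expanding $e^v-1-v$. $\square$

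**Lemma 2.** Let $\alpha_K=K\log M/M$. With probability at least $1-C/M$, for all $K\le M$ and all $\theta\in\mathcal P_{d,K}$,

$$
\Big|\frac{\ell(\theta)-\ell(\theta_0)}M+D(\theta)\Big|\le C\Big(\sqrt{D(\theta)\alpha_K}+\alpha_K\Big).
$$

*Proof.* Consider one clade, with $N$ tips. Its log-likelihood ratio is

$$
Z_\theta=\sum_i v(\tau_i)-\int\lambda_p(e^v-1)Y,
$$

which has mean $-D(\theta)$. For a function $0\le H\le C$, put $U_H=\sum_iH(\tau_i)+N\|H\|_1$. Since $Y\le N$, we have $|Z_\theta|\le CU_{|v|}$. Likewise $|Z_\theta-Z_{\theta'}|\le CU_H$ whenever $|v_\theta-v_{\theta'}|\le H$.

Given $N$, the ages are i.i.d. with bounded density, and $\mathbb EN^k\le C^kk!$. Using $(\sum H(\tau_i))^k\le N^{k-1}\sum H(\tau_i)^k$, we obtain

$$
\mathbb EU_H\le C\|H\|_1,\qquad \mathbb EU_H^k\le C^kk!\,\|H\|_2^2\quad(k\ge2).
$$

Now take any statistic bounded in absolute value by $CU_H$. By Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10), with probability at least $1-2e^{-x}$ its average over the $M$ clades is within

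$$
C\big(\|H\|_2\sqrt{x/M}+x/M\big) \tag{3}
$$

of its mean.

Divide $[0,T]$ into $M^2$ equal bins, and sort the members of $\mathcal P_{d,K}$ by which bins contain their breakpoints. Deleting those bins leaves at most $K$ intervals, on each of which the rates are polynomials bounded by $B$. Subdivide further so that, within a group, the rates differ by at most $1/M$ on these intervals. This produces at most $M^{CK}$ groups.

The deleted bins have total length at most $T/M$. By (1), two members of a group therefore satisfy

$$
|v_\theta-v_{\theta'}|\le H:=C(M^{-1}+\mathbf 1_{\text{deleted bins}}),\qquad \|H\|_1+\|H\|_2^2\le C/M.
$$

In each group apply (3) to $U_H$, and to $Z_{\theta'}$ for one representative $\theta'$, taking $x$ to be a large multiple of $K\log M$. A union bound over the groups and over $K$ gives failure probability at most $C/M$.

Outside the failure event, the average and the mean of $U_H$ are both at most $C\alpha_K$. So for every $\theta$ in the group, the average of $Z_\theta$ is within $C(\|v_{\theta'}\|_2\sqrt{\alpha_K}+\alpha_K)$ of its mean. Finally $\|v_{\theta'}\|_2\le\|v_\theta\|_2+CM^{-1/2}$, and Lemma 1 applies. $\square$

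Apply Lemma 2 to a fit $\hat\theta$ and to an arbitrary competitor in $\mathcal C$, and complete the square. With probability tending to one,

$$
\sqrt{D(\hat\theta)}\le\inf_{\mathcal C}\sqrt D+C\sqrt{\alpha_K}. \tag{4}
$$

It therefore suffices to prove each convergence statement for every deterministic sequence of histories satisfying (4).

We can also verify the claim about posteriors made after Definition 2. The set $\mathcal S_{d,K}$ is a convex body of dimension $2(K+d)$. Shrink it by the factor $1/M$ about a likelihood maximizer. The resulting set has prior mass at least $M^{-O(K)}$, and on it $\ell\ge\max\ell-CN_{\rm tot}/M$, where $N_{\rm tot}$ is the total number of tips. The ratio $N_{\rm tot}/M$ is bounded in probability. Hence, for large $A$, the posterior mass of $\{\ell<\max\ell-AK\log M\}$ tends to zero in probability.

### 5.2 Rigidity of spline models

For an interval $I$, let $\langle f\rangle_I$ be the mean of $|f|$ over $I$, and let $\|f\|_I$ be its essential supremum there. A *cell* is an interval between consecutive knots or breakpoints. Derivatives of piecewise smooth functions are taken within cells.

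**Lemma 3.** (a) If $f^{(n-1)}$ is Lipschitz on $I$ and $0\le k<n$, then

$$
\|f^{(k)}\|_I\le C_n\big(|I|^{-k}\langle f\rangle_I+|I|^{n-k}\|f^{(n)}\|_I\big).
$$

(b) Let $\theta\in\Theta$. Suppose that on $I$ the truth is smooth and $\lambda\in\Pi_d$. Then

$$
\|\lambda^{(k)}\|_I\le C|I|^{-k}\big(|I|+\langle\Delta\rangle_I\big),\qquad k\ge1 .
$$

*Proof.* For (a), rescale to $|I|=1$, subtract the Taylor polynomial of degree $n-1$, and use the equivalence of norms on $\Pi_{n-1}$. For (b), note that $\log(\rho\lambda)=g_0-R+\Delta$, where $g_0-R$ is bounded and $C$-Lipschitz on $I$. So $|\lambda-a|\le C(|I|+|\Delta|)$ on $I$ for some constant $a$. Apply (a) to $\lambda-a$ with $n=d+1$. $\square$

A spline approximation of the truth achieves $\sqrt D=O(h^{d+1})$. The next result shows that any improvement in order forces the speciation rate to be nearly polynomial.

**Proposition 1 (Rigidity).** Let $d\ge1$ and $\theta\in\mathcal S_{d,K}$, and put $\delta=h+h^{-d-1}\sqrt{D(\theta)}$. There are constants $c,C$ such that, if $\delta\le c$, then some positive $p\in\Pi_d$ with $p(0)=\lambda_0(0)$ satisfies

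$$
\max_{0\le k\le d}\|\lambda^{(k)}-p^{(k)}\|_\infty+\|\mu-\mu[p]\|_\infty+\|\Delta\|_\infty\le C\delta .
$$

*Proof.* Let $X=1+\|\lambda^{(d)}\|_\infty$. The model class places no uniform bound on $X$, and most of the work is to obtain one.

*Step 1: a crude bound.* On each cell, $\langle\Delta\rangle_I\le h^{-1/2}\|\Delta\|_2\le Ch$. Lemma 3(b) gives $X\le Ch^{1-d}$, that is,

$$
hX^{1/d}\le Ch^{1/d}. \tag{5}
$$

*Step 2: the jumps of $\lambda^{(d)}$.* Apply Lemma 3(a) to $\lambda$, with $n=d$, on intervals of length $TX^{-1/d}$. Together with the definition of $X$, this gives $\|\lambda^{(k)}\|_\infty\le CX^{k/d}$ for $k\le d$.

Within a cell, $R^{(d+2)}=0$. Also, $(\log\lambda)^{(d+2)}$ is a fixed linear combination of products $\prod_i(\lambda^{(k_i)}/\lambda)$ with $\sum k_i=d+2$ and $1\le k_i\le d$. Hence

$$
|\Delta^{(d+2)}|\le CX^{1+2/d}. \tag{6}
$$

Write $[f]_j$ for the jump of $f$ at $t_j$. Since $\lambda\in C^{d-1}$, $R\in C^d$ and $g_0$ is smooth,

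$$
[\Delta^{(d)}]_j=[\lambda^{(d)}]_j/\lambda(t_j).
$$

In particular, no choice of extinction rate can cancel this jump. Lemma 3(a), with $k=d$ and $n=d+2$ on the two adjacent cells, yields

$$
\big|[\lambda^{(d)}]_j\big|\le C\Big(h^{-d-1}\int_{t_{j-1}}^{t_{j+1}}|\Delta|+h^2X^{1+2/d}\Big).
$$

Let $W\subset[0,T]$ be an interval with $|W|\ge h$, and let $\operatorname{var}(W)$ be the total variation of the step function $\lambda^{(d)}$ on $W$. Summing over the at most $2|W|/h$ knots in $W$ gives

$$
\operatorname{var}(W)\le C\big(\delta+|W|\,hX^{1+2/d}\big). \tag{7}
$$

*Step 3: $X$ is bounded.* Let $W$ contain a point, other than a knot, at which $|\lambda^{(d)}|=X-1$. Let $q$ be the degree $d$ Taylor polynomial of $\lambda$ at that point. Then $\|q\|_W\le B+|W|^d\operatorname{var}(W)$, while Lemma 3(a) gives $X-1=|q^{(d)}|\le C|W|^{-d}\|q\|_W$. By (7), there is a constant $C_1$ such that

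$$
X\le C_1\big(1+|W|^{-d}+|W|\,hX^{1+2/d}\big).
$$

Put $L=(4C_1)^{1/d}$. If $LX^{-1/d}>T$, then $X$ is already bounded. Otherwise choose $|W|=LX^{-1/d}$, which is at least $h$ for small $h$ by (5). We obtain

$$
X\le C_1+X/4+C_1L\,(hX^{1/d})\,X .
$$

By (5), the last term is at most $X/4$ once $c$ is small enough. So $X\le2C_1$.

*Step 4: conclusion.* Taking $W=[0,T]$ in (7) now gives $\|\lambda^{(k)}-q^{(k)}\|_\infty\le C\delta$ for all $k\le d$. By (6) and Lemma 3(a),

$$
\|\Delta\|_\infty+\|\Delta'\|_\infty\le C\big(h^{-3/2}\|\Delta\|_2+h^{d+1}\big)\le C\delta .
$$

Since $\Delta(0)=\log(\lambda(0)/\lambda_0(0))$ and $\Delta'=\mu[\lambda]-\mu$, the polynomial $p=q-q(0)+\lambda_0(0)$ has the required properties. $\square$

### 5.3 Selection among polynomials

In this subsection $d\ge1$ and $n=d+2$.

**Lemma 4.** The set $\mathcal A\cap\Pi_d$ is nonempty, and the minimizers of $J_d$ on it form a nonempty compact set of positive polynomials.

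*Proof.* If $p=\lambda_0(0)+at$ with $a>0$, then $p+p'/p\ge2\sqrt a$. So $p\in\mathcal A$ for large $a$.

Now let $p_i\in\mathcal A\cap\Pi_d$ be a sequence on which $J_d$ is bounded. Then $(\log p_i)^{(n)}$ is bounded in $L^2$. By Taylor's formula, $\log(p_i/\|p_i\|_\infty)=q_i+f_i$, where $q_i\in\Pi_{n-1}$ and the $f_i$ are uniformly bounded.

Along a subsequence, $p_i/\|p_i\|_\infty$ converges to a nonzero polynomial. The $q_i$ are then bounded on some subinterval, and hence on $[0,T]$. Since $p_i(0)$ is fixed, $\log p_i$ is uniformly bounded along the subsequence. A further subsequence converges to a positive polynomial in $\mathcal A$, at which $J_d$ is continuous. So the sublevel sets of $J_d$ are compact. $\square$

We take $B$ large enough that every minimizer satisfies $B^{-1}<p<B$ and $\mu[p]<B$.

We need two standard facts. First, let $b_k$ be the 1-periodic extension of $B_k/k!$, where $B_k$ is the $k$th Bernoulli polynomial on $[0,1)$. For $k\ge2$, the function $b_k$ has mean zero, is of class $C^{k-2}$, and satisfies $b_k'=b_{k-1}$ away from the integers. Also,

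$$
b_{2n-1}(0)=0,\qquad \kappa:=\int_0^1b_n^2=|b_{2n}(0)|>0 .
$$

Second, for each degree there is a linear projection $Q$ from continuous functions onto the splines of that degree on our grid, such that $\|Qf\|_I\le C\|f\|_{I^*}$ for every cell $I$. Here $I^*$ is the $Ch$-neighborhood of $I$ in $[0,T]$ (de Boor, 2001, Chapter XII).

**Proposition 2.** We have $\inf_{\mathcal S_{d,K}}D\le\frac\kappa2h^{2n}\big(\min_{\mathcal A\cap\Pi_d}J_d+o(1)\big)$.

*Proof.* Let $p$ be a minimizer. Put $G=g_0-\log(\rho p)$ and $\psi=G^{(n)}$. Then $G(0)=0$, $\mu[p]=p-G'$ and $J_d(p)=\int w\psi^2$. Define

$$
\tilde G(t)=G(t)-h^n\psi(t)\,b_n(t/h).
$$

Within distance $Ch$ of any point $a$, this function equals a polynomial of degree at most $n-1$ plus

$$
\psi(a)\Big\{\frac{(t-a)^n}{n!}-h^nb_n(t/h)\Big\}+O(h^{n+1}).
$$

The leading terms inside the braces cancel, so the braces contain a $C^{n-2}$ spline of degree $n-1=d+1$. The projection onto splines of that degree therefore satisfies $Q\tilde G=\tilde G+O(h^{n+1})$. Set

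$$
S(t)=Q\tilde G(t)-Q\tilde G(0)\,(1-t/h)_+^{d+1}.
$$

This is a spline of degree $d+1$ with $S(0)=0$. The correction is $O(h^n)$ and is supported on one cell. So $\|S-G\|_\infty=O(h^n)$, and

$$
S-G=-h^n\psi\,b_n(\cdot/h)+o(h^n)\quad\text{in }L^2. \tag{8}
$$

By Lemma 3(a), $\|S'-G'\|_\infty=O(h^{d+1})$.

The extinction rate $p-S'$ could be slightly negative, so we perturb the model. Let $q$ be a spline of degree $d$ with $q(t)=tp(t)+O(h^{d+1})$. For $\eta=Lh^{d+1}$, define

$$
\lambda=p+\eta q,\qquad R=S-\eta t,\qquad \mu=\lambda-R'=\mu[p]+(G'-S')+\eta(1+q).
$$

If $L$ is a large constant and $h$ is small, then $\mu\ge0$ and $(\lambda,\mu)\in\mathcal S_{d,K}$. Moreover,

$$
\Delta=\log(1+\eta q/p)-\eta t+S-G=S-G+O(h^{2d+2}).
$$

Since $2d+2>n$, the function $\Delta$ also has the expansion (8). Because $b_n$ has mean zero, (2) gives $\|V\|_\infty=o(h^n)$, so $v$ has that expansion too. Averaging $b_n^2$ over cells in the last formula of (2) gives $D=\frac\kappa2h^{2n}(J_d(p)+o(1))$. $\square$

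**Proposition 3.** Let $\theta_K\in\mathcal S_{d,K}$ satisfy $D(\theta_K)=O(h^{2n})$. Every subsequence has a further subsequence that converges uniformly to $(p,\mu[p])$ for some $p\in\mathcal A\cap\Pi_d$, and along which

$$
\liminf h^{-2n}D(\theta_K)\ge\tfrac\kappa2J_d(p).
$$

*Proof.* Proposition 1 applies with $\delta=O(h)$. By compactness of bounded sets in $\Pi_d$, we may pass to a subsequence on which $\lambda_K^{(k)}\to p^{(k)}$ for $k\le d$, $\mu_K\to\mu[p]$ and $\Delta\to0$, all uniformly. The constraints pass to the limit, so $p\in\mathcal A\cap\Pi_d$. Within cells, $\Delta^{(n)}\to-\psi$ uniformly, where $\psi=(r_p-p'/p)^{(d+1)}$.

Fix $\varphi\in C_c^\infty(0,T)$ and let

$$
\zeta(t)=\varphi(t)\big(b_{2n}(t/h)-b_{2n}(0)\big).
$$

This function is of class $C^n$, and $\zeta=\zeta'=0$ at every knot. Integrate $\int\Delta\,\zeta^{(n)}$ by parts $n$ times on each cell. The boundary terms are $\pm[\Delta^{(k)}]_j\,\zeta^{(n-1-k)}(t_j)$. They vanish for $k\le n-3$ because $\Delta\in C^{d-1}$, and for $k\in\{n-2,n-1\}$ by the choice of $\zeta$. Therefore

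$$
\Big|\int\Delta\,\zeta^{(n)}\Big|=\Big|\int\Delta^{(n)}\zeta\Big|\longrightarrow\kappa\Big|\int\psi\varphi\Big| .
$$

We may replace $\Delta$ by $v$ on the left, since (2) gives

$$
\Big|\int V\zeta^{(n)}\Big|=\Big|\int V'\zeta^{(n-1)}\Big|=O(\|v\|_2\,h^{1-n})=O(h).
$$

Now $\zeta^{(n)}=h^{-n}(\varphi\,b_n(\cdot/h)+O(h))$, so the Cauchy–Schwarz inequality yields

$$
\kappa^2\Big(\int\psi\varphi\Big)^2\le\Big(\liminf h^{-2n}\int wv^2\Big)\cdot\kappa\int\frac{\varphi^2}w .
$$

Let $\varphi\to w\psi$ in $L^2$ and use (2). $\square$

*Proof of Theorem 1.* By (4) and Proposition 2, with probability tending to one,

$$
h^{-d-1}\sqrt{D(\hat\theta)}\le C\big(h+h^{-d-1}\sqrt{\alpha_K}\big).
$$

Proposition 1 then gives (a).

Under the hypothesis of (b), $\alpha_K=o(h^{2n})$. So any sequence satisfying (4) has $\limsup h^{-2n}D\le\frac\kappa2\min J_d$. By Proposition 3, each of its subsequences has a further subsequence converging to $(p,\mu[p])$ with $p$ a minimizer. Together with Lemma 4, this proves (b). $\square$

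To justify the remark on data-driven grids, let $\hat K$ maximize $\max_{\mathcal S_{d,K}}\ell-AK\log M$ over $\log M\le K\le M$. For large $A$, Lemma 2 and Proposition 2 give $\alpha_{\hat K}\le C\min_K(K^{-2n}+\alpha_K)$. Hence $\hat K\le C(M/\log M)^{1/(2d+5)}$. Since Lemma 2 holds for all $K$ simultaneously, the proof of (a) applies with $K=\hat K$.

### 5.4 Skylines

Write $u=\log\lambda$. The variational problem is to minimize $\int w\,u'^2$ subject to $u(0)=\log\lambda_0(0)$ and $u'+e^u\ge r_p$.

**Lemma 5.** Minimizers exist, are of class $C^1$, and satisfy (i) and (ii) of Theorem 2. The functions $u$ and $u'$ are bounded uniformly over all minimizers.

*Proof.* The set $\mathcal A$ is nonempty by Lemma 4. A minimizing sequence is bounded in $H^1$, so a subsequence converges uniformly, with weakly convergent derivatives. The constraint is preserved and the functional is weakly lower semicontinuous, so the limit is a minimizer. A constant is admissible exactly when $r_p\le\lambda_0(0)$, which proves (i).

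Let $u$ be any minimizer. The function $u(0)+\int_0^t(u')_+$ dominates $u$ in both value and derivative, so it is admissible. It has smaller cost unless $u'\ge0$ a.e. Thus $u$ is nondecreasing.

We next vary the extinction rate $\mu=\mu[\lambda]$. The function $y=1/\lambda$ solves

$$
y'=1-(r_p+\mu)y,\qquad y(0)=1/\lambda_0(0).
$$

This linear equation has a positive solution for every $\mu\in L^2$, so every nonnegative $\mu\in L^2$ arises from an element of $\mathcal A$. Replace $\mu$ by $\mu+\epsilon\xi$, with $\xi$ bounded. The derivative $z=\partial_\epsilon u$ at $\epsilon=0$ solves $z'=\xi-\lambda z$ with $z(0)=0$. By Fubini's theorem, the derivative of the cost is

$$
2\int wu'z'=2\int(wu'-\pi)\,\xi,\qquad\text{where}\quad \pi(t)=\int_t^Tw(s)u'(s)\lambda(s)\,e^{-\int_t^s\lambda}\,ds .
$$

Every $\xi\ge0$ is a feasible direction, so $wu'\ge\pi$ a.e. The direction $\xi=-\min(\mu,1)$ is also feasible, so $wu'=\pi$ a.e. on $\{\mu>0\}$. Since $\mu=u'+\lambda-r_p\ge0$, we conclude that

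$$
u'=\max\{\pi/w,\ r_p-\lambda\}. \tag{9}
$$

The right side is continuous, so $u\in C^1$. All minimizers have the same cost. This bounds $u$, then $\pi$, and then $u'$ by (9).

In case (ii), $u$ is not constant. Let $t^*=\sup\{t:u'(t)>0\}$, so that $u$ is constant on $[t^*,T]$. For $t<t^*$ we have $\pi(t)>0$, and hence $u'(t)>0$ by (9).

Finally, $\pi'=-\lambda(wu'-\pi)$, while $\pi(0)>0=\pi(T)$. So $wu'>\pi$ on some open interval, and (9) forces $\mu=0$ there. $\square$

We take $B$ large enough that every minimizer satisfies $B^{-1}<\lambda<B$ and $\mu[\lambda]<B$.

*Proof of Theorem 2.* Let $m=m(t)$ be the midpoint of the cell containing $t$.

*Upper bound.* Take a minimizer $u$ and a small $\eta>0$, and set $u_\eta=u+\eta t$. Then $\mu[e^{u_\eta}]\ge\eta$. Define a skyline by setting $\lambda=e^{u_\eta(m)}$ and letting $R$ be the piecewise linear interpolant of the $C^1$ function $g_0-\log\rho-u_\eta$. Its rates converge uniformly to $(e^{u_\eta},\mu[e^{u_\eta}])$, so it belongs to $\mathcal S_{0,K}$ for large $K$.

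For this skyline, $\Delta=-u_\eta'(m)(t-m)+o(h)$ uniformly. By (2), $\|V\|_\infty=o(h)$ and $D=\frac{h^2}{24}(J_0(e^{u_\eta})+o(1))$. Letting $\eta\to0$ gives

$$
\inf_{\mathcal S_{0,K}}D\le\frac{h^2}{24}\Big(\min_{\mathcal A}J_0+o(1)\Big). \tag{10}
$$

*Lower bound.* Let $\theta_K$ satisfy (4). Since $\alpha_K=o(h^2)$, the divergence $D(\theta_K)$ also obeys the bound (10). Within cells, $\Delta'=r_K-r_p$ is bounded, so Lemma 3(a) gives $\|\Delta\|_\infty=O(h^{1/2})$. By (2), $V'\to0$ uniformly. Hence

$$
v(t)=v(m)+\big(r_K(m)-r_p(m)\big)(t-m)+o(h).
$$

The first two terms are orthogonal on each cell, and $w$ is continuous and positive. Therefore

$$
D(\theta_K)\ge\frac{h^2}{24}\Big(\int w\,(r_p-r_K)^2-o(1)\Big). \tag{11}
$$

*Convergence.* Put $u_K=g_0-\log\rho-R_K$. Then $u_K(0)=\log\lambda_0(0)$, the derivative $u_K'=r_p-r_K$ is bounded, and $\log\lambda_K=u_K+\Delta$. Any subsequence has a further subsequence on which $u_K\to u$ uniformly and $u_K'\to u'$ weakly in $L^2$. Along it, $\lambda_K\to e^u$ uniformly and $\mu_K=\lambda_K+u_K'-r_p\to\mu[e^u]$ weakly. So $e^u\in\mathcal A$. By (10) and (11),

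$$
\min_{\mathcal A}J_0\le\int w\,u'^2\le\liminf\int w\,u_K'^2\le\limsup\int w\,u_K'^2\le\min_{\mathcal A}J_0 .
$$

Thus $e^u$ is a minimizer. Convergence of the norms upgrades the weak convergence of $u_K'$, and hence of $\mu_K$, to strong convergence. Lemma 5 gives the remaining statements. $\square$

*Proof of Corollary 1.* (a) If $\lambda_0$ is constant, then $r_p=\lambda_0-\mu_0\le\lambda_0(0)$, and the limit in case (i) is $\theta_0$. Conversely, the set of minimizing histories is closed in the stated norm, so consistency forces $\theta_0$ to belong to it. Since $\mu_0>0$, case (ii) is excluded, and $\lambda_0$ is constant.

(b) The speciation rate of such a $\theta$ is at distance at least $\gamma/2$ from $\Pi_d$. For large $K$, Proposition 1 therefore gives $D(\theta)\ge ch^{2d+2}$. Both $D(\hat\theta)$ and $\alpha_K$ are $o(h^{2d+2})$, so the claim follows from Lemma 2. $\square$

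### 5.5 Estimated breakpoints

*Proof of Theorem 3.* Keep $h=T/K$, and take $B$ so large that $\theta^\dagger=(\lambda^\dagger,\mu^\dagger)$ satisfies the inequalities defining $\Theta$ with a positive margin. Its net diversification rate is $r^\dagger=r_p-\sigma_d$. Comparing initial values, derivatives and jumps shows that $g_{\theta^\dagger}=g_0$.

*A competitor.* For large $K$, partition $[0,T]$ into at most $K$ cells of length $O(h)$, with every $s_i$ among the breakpoints. Proceed from left to right. On a cell with left endpoint $a$, make the following choices:

- Set $\lambda(t)=c_a(1+\sigma_d(a)(t-a))$.
- Let $r$ be the degree $d$ Taylor polynomial of $r_p-\lambda'/\lambda$ at $a$. This does not depend on $c_a$.
- Choose $c_a$ so that $\Delta(a)=0$.

The derivatives of $\Delta$ up to order $d+1$ then vanish at $a$. When $d=1$, so does $\Delta'''(a)=2\sigma_1(a)^3-r_p''(a)$. In both cases $\|\Delta\|_\infty=O(h^{2d+2})$.

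By construction $r\to r^\dagger$ uniformly. The identity

$$
\log\lambda-\log\lambda^\dagger=\Delta-\int_0^t(r-r^\dagger), \tag{12}
$$

which holds for any history, then gives $\lambda\to\lambda^\dagger$ uniformly. So the competitor belongs to $\mathcal P_{d,K}$ for large $K$, and $\inf_{\mathcal P_{d,K}}\sqrt D=O(h^{2d+2})$.

*Convergence.* Let $\theta=\theta_K$ be a sequence satisfying (4). By the growth condition, $\|\Delta\|_2\le\epsilon h^{2d+1}$ for some positive $\epsilon=\epsilon_K\to0$. Refine the partition of $\theta$ by adding the points $jh$ and $s_i$. This gives $O(K)$ cells, each of length at most $h$.

Fix $\eta\in(0,1)$. Call a cell $I$ *good* if $|I|\ge\eta h$ and $\langle\Delta\rangle_I\le\sqrt\epsilon\,h^{2d+1}$. By counting and Markov's inequality, the other cells have total length at most $C(\eta+\sqrt\epsilon)$.

On a good cell, Lemma 3(b) gives $|\lambda'|\le C_\eta$. Since $\lambda''=0$, it follows that $|\Delta^{(2d+2)}|\le C_\eta$. Lemma 3(a) now gives

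$$
\|\Delta^{(k)}\|_I\le C_\eta(\sqrt\epsilon+h),\qquad k\le2d+1 .
$$

If $d=0$, then $\Delta'=r-r^\dagger$. If $d=1$, then $\Delta'''=2(\lambda'/\lambda)^3-r_p''$, so $\lambda'/\lambda-\sigma_1\to0$ by uniform continuity of the cube root. In that case we also have $\Delta'=(\lambda'/\lambda-\sigma_1)+(r-r^\dagger)$. Either way, $r-r^\dagger\to0$ uniformly on the good cells.

Since $r$ and $r^\dagger$ are bounded and $\eta$ is arbitrary, $r\to r^\dagger$ in $L^2$. By (12), $\lambda\to\lambda^\dagger$ in $L^2$, and hence $\mu=\lambda-r\to\mu^\dagger$ in $L^2$. $\square$

## References

G. G. Agarwal and W. J. Studden. Asymptotic integrated mean square error using least squares and bias minimizing splines. *Annals of Statistics*, 8:1307–1325, 1980.

D. L. Barrow and P. W. Smith. Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. *Quarterly of Applied Mathematics*, 36:293–304, 1978.

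L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4:329–375, 1998.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

A. Braides. *Γ-Convergence for Beginners*. Oxford University Press, 2002.

C. de Boor. *A Practical Guide to Splines*, revised edition. Springer, 2001.

T. Dieselhorst and T. Stadler. Information on hidden birth events restores identifiability in phylodynamic inference. arXiv:2604.17926, 2026.

B. T. Kopperud, A. F. Magee, and S. Höhna. Rapidly changing speciation and extinction rates can be inferred in spite of nonidentifiability. *Proceedings of the National Academy of Sciences*, 120:e2208851120, 2023.

T. Kubo and Y. Iwasa. Inferring the rates of branching and extinction from molecular phylogenies. *Evolution*, 49:694–704, 1995.

A. Lambert and T. Stadler. Birth–death models and coalescent point processes: the shape and probability of reconstructed phylogenies. *Theoretical Population Biology*, 90:113–128, 2013.

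B. Legried and J. Terhorst. A class of identifiable phylogenetic birth–death models. *Proceedings of the National Academy of Sciences*, 119:e2119513119, 2022a.

B. Legried and J. Terhorst. Identifiability and inference of phylogenetic birth-death models. *bioRxiv*, 2022b. doi:10.1101/2022.08.26.505438.

S. Louca and M. W. Pennell. Extant timetrees are consistent with a myriad of diversification histories. *Nature*, 580:502–505, 2020.

S. Louca and M. W. Pennell. Why extinction estimates from extant phylogenies are so often zero. *Current Biology*, 31:3168–3173, 2021.

A. F. Magee, S. Höhna, T. I. Vasylyeva, A. D. Leaché, and V. N. Minin. Locally adaptive Bayesian birth-death model successfully detects slow and rapid rate shifts. *PLoS Computational Biology*, 16:e1007999, 2020.

D. Moen and H. Morlon. Why does diversification slow down? *Trends in Ecology & Evolution*, 29:190–197, 2014.

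H. Morlon, S. Robin, and F. Hartig. Studying speciation and extinction dynamics from phylogenies: addressing identifiability issues. *Trends in Ecology & Evolution*, 37:497–506, 2022.

S. Nee, R. M. May, and P. H. Harvey. The reconstructed evolutionary process. *Philosophical Transactions of the Royal Society B*, 344:305–311, 1994.

T. Stadler. Mammalian phylogeny reveals recent diversification rate shifts. *Proceedings of the National Academy of Sciences*, 108:6187–6192, 2011.

K. Truman, T. G. Vaughan, A. Gavryushkin, and A. Gavryushkina. The fossilized birth–death model is identifiable. *Systematic Biology*, 74:112–123, 2025.

H. White. Maximum likelihood estimation of misspecified models. *Econometrica*, 50:1–25, 1982.
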